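\documentclass[12pt]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Who Must Know What?]{Who Must Know What? Finite-Dimensional Mechanism Design for Unicast Service without Complete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much the users of a unicast network must know about one another for a mechanism with finite-dimensional messages to allocate rates efficiently. Valuations are concave with known bounds on slope and curvature, the designer knows whose valuations each user knows, and allocation rules are piecewise Lipschitz and may be randomised. The capacity constraints single out certain groups of users, which we call blocks.

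If for each block some user knows all the valuations in it, then a single mechanism makes every Bayesian equilibrium efficient under every common prior. The mechanism is always feasible. In equilibrium it is individually rational and weakly budget balanced in expectation, and with three or more users a variant balances the budget exactly in equilibrium. In particular, one fully informed user is enough on any network, and the others then send two numbers each.

If some block has no such user and the curvature bounds are wide enough, there is a prior under which every mechanism of this kind is efficient with probability zero, whatever the strategies. Protocols with a bounded number of turns in a fixed order then need $\epsilon^{-\Omega(1)}$ bits to come within $\epsilon$ of the optimal welfare.
\end{abstract}

\maketitle

\section{Centralised Problem}\label{secCP}

A network with link set $\mL$ carries one stream for each agent in $\mN=\{1,\ldots,N\}$, where $N\ge2$. Every stream follows a fixed nonempty route, and $\mN^l$ is the set of agents routed through link $l$. For positive weights $\alpha^l_j$ and capacities $c^l$, the feasible rates form the polytope
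\[
X=\Big\{x\in\RR_+^N:\ \sum_{j\in\mN^l}\alpha^l_jx_j\le c^l\quad\forall\,l\in\mL\Big\}.
\]
Rate $x_i$ is worth $v_i(x_i)$ to agent $i$. The designer knows $X$ but not $v=(v_i)_{i\in\mN}$, and wants the solution $\xs(v)$ of
\begin{equation}\label{CP}
\max_{x\in X}\ \sum_{i\in\mN}v_i(x_i).\tag{CP}
\end{equation}

This is the unicast model of Sinha and Anastasopoulos \cite{SA}, who design mechanisms for implementing $\xs$ in Nash equilibrium with finitely many numbers per agent. They note that this solution concept presupposes that everybody knows every valuation. They regard that as a serious weakness of the whole literature and suggest a Bayesian formulation instead. We adopt such a formulation and find exactly how much of the knowledge is needed. The answer is Theorem~\ref{thchar}.

\subsection{Assumptions}
We measure each rate in units of the largest rate that the agent could obtain alone. Thus $X\subseteq[0,1]^N$, and $X$ contains the unit vectors $\mathbf e_i$.

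\begin{itemize}
\item[(A1)] For some $\eta\in(0,1)$ known to the designer, every $v_i$ lies in the set $\mV_\eta$ of $C^1$ functions $f$ on $[0,1]$ with $f(0)=0$, $0\le f'\le1$, and
\[
\eta(z-y)\le f'(y)-f'(z)\le (z-y)/\eta\qquad\text{for }y<z.
\]
\item[(A2)] An agent who pays tax $t_i$ maximises the expectation of $v_i(x_i)-t_i$.
\end{itemize}

Any known bound on marginal values can be scaled to $1$. Two-sided curvature bounds of this form are also used in \cite{SAlearn}. The set $\mV_\eta$ is convex, is compact in the $C^1$ norm, and contains the \emph{reference valuation} $w(y)=y-y^2/2$.

The \emph{demand} $D_j(q)$ of agent $j$ at price $q$ is the maximiser of $v_j(y)-qy$ on $[0,1]$. It is continuous and nonincreasing, and $D_j(v_j'(y))=y$.

\subsection{Optimality conditions and blocks}
For a profile $u\in\mV_\eta^N$ write $\nabla u(y)=(u_j'(y_j))_{j\in\mN}$. For a nonempty compact convex $Y\subseteq[0,1]^N$, let $\opt(Y,u)$ be the maximiser of $\sum_ju_j(y_j)$ on $Y$. It is the only $y\in Y$ with
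\begin{equation}\label{EQfoc}
\nabla u(y)\cdot(z-y)\le0\qquad\forall\,z\in Y.
\end{equation}

\begin{lemma}[Stability]\label{lemstab}
Let $y=\opt(Y,u)$, $\tilde y=\opt(Y,\tilde u)$ and $\gamma=1+\eta^{-1}+\eta^{-2}$. In the Euclidean norm,
\[
|y-\tilde y|+|\nabla u(y)-\nabla\tilde u(\tilde y)|\le\gamma\,|\nabla u(y)-\nabla\tilde u(y)|.
\]
\end{lemma}
\begin{proof}
By \eqref{EQfoc}, $(\nabla u(y)-\nabla\tilde u(\tilde y))\cdot(y-\tilde y)\ge0$. With (A1) this gives
\[
\eta|y-\tilde y|^2\le(\nabla u(y)-\nabla\tilde u(y))\cdot(y-\tilde y).
\]
Apply the Cauchy--Schwarz inequality, and use that $\nabla\tilde u$ is $\eta^{-1}$-Lipschitz.
\end{proof}

Call a nonempty face $F$ of $X$ \emph{efficient} if every agent uses a link that is saturated throughout $F$. Valuations are strictly increasing, so $\xs(u)$ always lies in the relative interior of an efficient face.

Let $H_F$ be the linear space parallel to $F$. A \emph{circuit} of $F$ is a minimal support of a nonzero vector of $H_F$. It is a minimal group of agents who can exchange bandwidth without leaving $F$. The relation ``$i=j$, or some circuit contains $i$ and $j$'' is an equivalence relation on $\mN$, as it is in every matroid \cite[Section 4.1]{Oxley}. Its classes are the \emph{blocks of $F$}. A \emph{block} of the network is a block of some efficient face.

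The vectors of minimal support span $H_F$, so $H_F$ is a direct sum over the blocks of $F$. Hence
\[
Y_F=\aff(F)\cap[0,1]^N
\]
is a Cartesian product with one factor for each block of $F$.

\section{Formulation under Incomplete Information}\label{secform}

\subsection{Knowledge}
We replace complete information by the following assumptions.

\begin{itemize}
\item[(A3)] The designer knows sets $K_i\subseteq\mN$, with $i\in K_i$, such that agent $i$ knows $v_j$ for every $j\in K_i$.
\item[(A4)] The agents share an \emph{information structure}. This consists of a probability space, a random profile $v\in\mV_\eta^N$, and a $\sigma$-field $\mF_i$ for each agent, with $v_j$ being $\mF_i$-measurable for $j\in K_i$.
\end{itemize}

Valuations may be arbitrarily correlated. The field $\mF_i$ may contain further signals and private coins, so mixed strategies and complete information are both included.

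\subsection{Mechanisms}
A \emph{finite-dimensional mechanism} draws a random seed, independent of the information structure, and may show a part of it to each agent. The agents simultaneously send messages $s_i\in S_i\subseteq\RR^{n_i}$. Rates and taxes are measurable functions of the seed and the messages.

The mechanism is \emph{regular} if, for each seed, $\prod_iS_i$ is a countable union of sets on each of which the allocation is Lipschitz. Piecewise smooth rules are regular even if they have jumps. Some such condition is needed, because otherwise one real number could encode a whole valuation.

A strategy of agent $i$ is measurable with respect to his information, which is $\mF_i$ together with what he is shown. We write $\EE_i$ for expectation given this information. A strategy profile is an \emph{equilibrium} if, almost surely, each agent's message maximises his conditional expected utility.

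\subsection{The characterisation}
The decisive condition is
\begin{equation}\label{K}
\text{every block is contained in $K_i$ for some agent $i$.}\tag{K}
\end{equation}
The agent may vary with the block and need not belong to it.

\begin{theorem}[Characterisation]\label{thchar}
Assume (A1)--(A4). For every network and all sets $K_i$, the following are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{K} holds.
\item[(b)] For every $\eta$ there is a regular finite-dimensional mechanism, feasible at all messages, such that in every information structure an equilibrium exists and every equilibrium allocates $\xs(v)$ almost surely.
\item[(c)] For every $\eta$ and every information structure, some regular finite-dimensional mechanism and some strategies allocate $\xs(v)$ with positive probability.
\end{itemize}
\end{theorem}

Statement (c) ignores incentives and lets the mechanism depend on the prior. So full implementation requires no more knowledge than cooperative agents would need to find the optimum occasionally. Clearly (b) implies (c). Theorem~\ref{thmain} shows that (a) implies (b), and Theorem~\ref{thnec} shows that (c) implies (a).

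On a single link, $\mN$ is a block. One fully informed agent is then necessary and sufficient. It is not enough that each agent knows all valuations but one.

The same is true of any connected network in which each link has a local agent, that is, one who uses no other link. Indeed, choose one local agent per link and take the face on which all links are saturated. This face contains a strictly positive point. Every remaining agent forms a circuit with the chosen agents on his route, so $\mN$ is a block.

Other connected networks need less. Consider
\[
x_1\le1,\qquad x_1+x_2\le\tfrac53,\qquad x_2+x_3\le1,\qquad x_3+x_4\le\tfrac53,\qquad x_4\le1.
\]
The efficient faces form a path of three edges, and the blocks with more than one member are $\{2,3,4\}$, $\{2,3\}$ and $\{1,2,3\}$. Here $K_1=\{1,2,3\}$ and $K_4=\{2,3,4\}$ suffice, even if agents $2$ and $3$ know only their own valuations.

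\section{A Mechanism with Weak Budget Balance}\label{secmech}

In this section taxes go to a seller, who sends no message.

\subsection{Information assumptions}
Assume \eqref{K}. The designer uses $X$, $\eta$ and the sets $K_i$, and does not know the prior.

Call agent $j$ \emph{observed} if $j\in K_i$ for some $i\ne j$, and \emph{private} otherwise. Let $O$ and $P$ be the sets of observed and private agents, and put $O_i=K_i\cap O$. The only private agent that $K_i$ can contain is $i$ himself. For each $j\in O$ fix a \emph{witness} $\nu(j)\ne j$ with $j\in K_{\nu(j)}$. If $P\neq\emptyset$, number the agents so that $1\in P$.

The \emph{view} $u^{[i]}$ that agent $i$ has of a profile $u$ is obtained by replacing $u_j$ with $w$ for every $j\notin K_i$.

\subsection{Mechanism}
Agents announce the solutions of the subproblems they are able to solve. These announcements are audited against demands reported at secret random prices. In an efficient outcome the reported demands cannot affect the rates, so there is no strict incentive to report them correctly. We therefore also let agents bet that something is wrong. Positive bets switch on strict incentives, and these remove whatever was bet on.

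\subsubsection*{Statements}
Each agent $i$ receives a finite, possibly empty, list $\mY_i$ of sets. For every efficient face $F$ and every block $C$ of $F$, put $Y_F$ on the list of one agent $i$ with $C\subseteq K_i$. For each $k\in P$, add $X$ and $X_k=\{y\in X:y_k=0\}$ to $\mY_k$. The \emph{statement} of $i$ at profile $u$ is
\[
a_i(u)=\big(y^Y,\nabla u^{[i]}(y^Y)\big)_{Y\in\mY_i},\qquad y^Y=\opt(Y,u^{[i]}).
\]
Put $a(u)=(a_i(u))_{i\in\mN}$ and
\[
\mA_i=\{a_i(u):u\in\mV_\eta^N\},\qquad \mA=\{a(u):u\in\mV_\eta^N\}.
\]
By Lemma~\ref{lemstab} these are compact subsets of Euclidean spaces. If $(y,\rho)$ is an entry of a statement of $i$ and $j\in K_i$, we call $(y_j,\rho_j)$ a \emph{claim by $i$ about $j$}. For $k\in P$, let $y^k$ and $o^k$ denote the points that $k$ states for $X$ and $X_k$.

Lemma~\ref{lemdec} provides a Lipschitz map $g$, with values in $X\times[0,1]^N$, such that
\begin{equation}\label{EQg}
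g(a(u))=\big(\xs(u),\nabla u(\xs(u))\big)\qquad\forall\,u\in\mV_\eta^N.
\end{equation}

\subsubsection*{Messages}
For each $i$ and each $j\in O_i$, the designer draws an independent \emph{test price} $q_{ij}$, uniform on $[0,1]$, and shows it only to $i$. Agent $i$ sends
\begin{itemize}
\item a statement $a_i\in\mA_i$;
\item an \emph{answer} $d_{ij}\in[0,1]$ for each $j\in O_i$, which is \emph{truthful} if $d_{ij}=D_j(q_{ij})$;
\item a \emph{bet} $b_i\in[0,1]$;
\item if $i\in P$, an \emph{alternative allocation} $z^i\in X$.
\end{itemize}
For $j\in O$ we abbreviate $q_j=q_{jj}$ and $d_j=d_{jj}$.

\subsubsection*{Allocation}
Let $(x,p)=g(a)$. For $k\in P$ and $y\in X$, define an estimate of the others' welfare and a charge by
\[
\widehat W_k(y)=\sum_{j\in O_k}\min(y_j,d_j)+\sum_{j\notin K_k}w(y_j),
\qquad
\tau_k(y)=\widehat W_k(o^k)-\widehat W_k(y).
\]
For $j\in O$ put $\xi_j=d_j$ if $(q_j-p_j)(d_j-x_j)>0$, and $\xi_j=x_j$ otherwise. Thus $\xi_j=\max(x_j,d_j)$ when $q_j>p_j$, and $\xi_j=\min(x_j,d_j)$ when $q_j<p_j$.

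Let $\kappa=1/(4N)$, and let $\Gamma$ be the largest ratio $\alpha^l_j/\alpha^l_i$ over all $l$ and $i,j\in\mN^l$. One of the following branches is drawn. Rates and payments that are not mentioned are zero.
\begin{itemize}
\item \textsf{Trade by $j\in O$}, with probability $\kappa|q_j-p_j|$. Agent $j$ gets $\xi_j$ and pays $q_j(\xi_j-x_j)$. Each $i\ne j$ gets $(x_i-\Gamma(\xi_j-x_j)_+)_+$. Each $k\in P$ pays $\tau_k(y^k)$.
\item \textsf{Test of $j\in O$}, with probability $\kappa b_1^2$. Agent $j$ gets $d_j$ and pays $q_jd_j$.
\item \textsf{Override by $k\in P$}, with probability $\kappa\|z^k-y^k\|_\infty$. Agent $k$ gets $z^k_k$ and pays $\tau_k(z^k)$.
\item \textsf{Default}, with the remaining probability, which is at least $1/2$. The allocation is $x$, and each $k\in P$ pays $\tau_k(y^k)$.
\end{itemize}

\subsubsection*{Side taxes}
Let $\clip$ be the projection of $\RR$ onto $[0,1]$. A claim $(y,\rho)$ is audited against a price and answer $(q,d)$ by
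\[
\varphi(y,\rho;q,d)=\min\left\{1,\left(\frac{d-\clip(y+\eta(\rho-q))}{\eta(q-\rho)}\right)_{\!+}\right\},
\]
with $\varphi=0$ if $q=\rho$. Claims by $i$ about $j\in O_i\setminus\{i\}$ are audited against $(q_j,d_j)$. Claims by an observed agent $i$ about himself are audited against $(q_{\nu(i)i},d_{\nu(i)i})$. Claims about private agents are not audited. With the index $i+1$ taken cyclically, define
\begin{align*}
\Phi_i&=\sum_{\text{audited claims by }i}\varphi\ +\sum_{j\in O_i\setminus\{i\}}\big((q_{ij}-q_j)(d_{ij}-d_j)\big)_+,\\
T_i&=b_{i+1}+\Phi_i+\dist(a,\mA)+\sum_{j\in O\setminus\{i\}}\big((q_j-p_j)(d_j-x_j)\big)_+
+\sum_{k\in P\setminus\{i\}}\|z^k-y^k\|_\infty.
\end{align*}
In every branch, agent $i$ also pays the side tax
\[
M\Phi_i+Mb_i^2-b_iT_i.
\]

It remains to choose $M$. Write the utility of $i$, averaged over the branches, as
\begin{equation}\label{EQU}
U_i=\Psi_i-(M-b_i)\Phi_i-Mb_i^2.
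\end{equation}
Here $\Psi_i$ is the average utility from the branches plus $b_i(T_i-\Phi_i)$, and does not involve $M$. Split the trade by $j$ into a purchase of probability $\kappa(q_j-p_j)_+$ and a sale of probability $\kappa(p_j-q_j)_+$. Then $\Psi_i$ is a finite sum of products of bounded Lipschitz functions of the statements. Hence it is $L$-Lipschitz in $a_i$, for a constant $L$ independent of $i$, $v$, the test prices and all other message components. We set
\[
M=N+2+2L\gamma.
\]

Before side taxes, utility in any branch lies in $[-N,N]$. A bet $b$ moves at most $b^2/4$ of probability between branches, and $T_i$ does not involve $b_i$. So, with everything else fixed,
\begin{equation}\label{EQbet}
bT_i-(M+N)b^2\ \le\ U_i|_{b_i=b}-U_i|_{b_i=0}\ \le\ bT_i-2b^2.
\end{equation}

\subsection{Results}
In the \emph{truthful profile}, each agent $i$ states $a_i(v)$, answers truthfully and bets zero, and each $k\in P$ sends $z^k=\xs(v^{[k]})$. These strategies use only the valuations in $K_i$.

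\begin{theorem}[Full Implementation]\label{thmain}
Assume (A1)--(A4) and \eqref{K}. The mechanism is regular and finite-dimensional, and its allocation is feasible for all messages and seeds. In every information structure:
\begin{itemize}
\item[(a)] the truthful profile is an equilibrium;
\item[(b)] every equilibrium allocates $\xs(v)$ almost surely;
\item[(c)] in every equilibrium, each agent's conditional expected utility and the seller's expected revenue are nonnegative.
\end{itemize}
If $K_i=\mN$ for some $i$, the same conclusions hold for a mechanism in which that agent sends $6N$ numbers and every other agent sends two.
\end{theorem}

We first construct $g$ and study the audits. We then find the best replies to correct reports, which gives existence. Finally we show that nobody bets in any equilibrium, and deduce the optimality conditions from this.

\begin{lemma}[Decoding]\label{lemdec}
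There is a Lipschitz map $g$ satisfying \eqref{EQg}, from the Euclidean space containing $\prod_i\mA_i$ to $X\times[0,1]^N$. Moreover,
\begin{equation}\label{EQloc}
\xs_k(u)=\xs_k(u^{[k]})\qquad\forall\,k\in P,\ u\in\mV_\eta^N.
\end{equation}
In particular, $x_k=y^k_k$ for all $k\in P$ whenever $a\in\mA$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{EQcover}
\text{for all $u$ and $j$, the pair $\big(\xs_j(u),u_j'(\xs_j(u))\big)$ is a claim about $j$ in $a(u)$.}
\end{equation}
Let $F$ be the face whose relative interior contains $\xs(u)$. This point is a local maximiser on $Y_F$, so it equals $\opt(Y_F,u)$. Let $C$ be the block of $F$ containing $j$, and let $i$ be the agent chosen for $(F,C)$. Since $Y_F$ is a product and $C\subseteq K_i$, the points $\opt(Y_F,u)$ and $\opt(Y_F,u^{[i]})$ agree on $C$. This proves \eqref{EQcover}.

Now let $\epsilon=|a(u)-a(\tilde u)|$ and $\xs=\xs(u)$. The claim $(\xs_j,u_j'(\xs_j))$ is within $\epsilon$ of the claim in the same position of $a(\tilde u)$, which has the form $(y,\tilde u_j'(y))$. Therefore
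\[
|u_j'(\xs_j)-\tilde u_j'(\xs_j)|\le(1+\eta^{-1})\epsilon\qquad\forall\,j.
\]
By Lemma~\ref{lemstab}, \eqref{EQg} defines a Lipschitz function on $\mA$. Extend each coordinate to the whole space by McShane's theorem, and compose with the nearest-point projection onto $X\times[0,1]^N$.

For \eqref{EQloc}, move along the segment from $u$ to $u^{[k]}$. Only $k$ makes claims about $k$, and his statement does not change along the segment. By \eqref{EQcover}, $\xs_k$ takes finitely many values there. It is continuous by Lemma~\ref{lemstab}, so it is constant.
\end{proof}

\begin{lemma}[Primal Feasibility]\label{lemPF}
Every branch yields an allocation in $X$, and the mechanism is regular.
\end{lemma}
\begin{proof}
The default allocation is in $X$, and so is any smaller nonnegative vector. Tests and overrides serve one agent at a rate of at most $1$. There remains a trade with $\xi_j>x_j$, and only links on the route of $j$ can be overloaded. If another user $i$ of such a link $l$ keeps a positive rate, he releases
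\[
\alpha^l_i\Gamma(\xi_j-x_j)\ge\alpha^l_j(\xi_j-x_j)
\]
of its capacity. Otherwise $j$ is alone on $l$, and $\xi_j\le1$.

The seed consists of the test prices and a uniform variable that selects the branch. For a fixed seed, partition the messages by the selected branch and by the signs of $q_j-p_j$. The allocation is Lipschitz on each part.
\end{proof}

\begin{lemma}[Audits]\label{lemaudit}
Let $f\in\mV_\eta$ have demand $D$, let $y,\rho\in[0,1]$, and let $q$ be uniform on $[0,1]$.
\begin{itemize}
\item[(i)] If $\rho=f'(y)$, then $\varphi(y,\rho;q,D(q))=0$ for every value of $q$.
\item[(ii)] $\EE\,\varphi(y,\rho;q,D(q))\ge|\rho-f'(y)|/2$.
\item[(iii)] $\EE\min(y,D(q))=f(y)$.
\item[(iv)] Let $d\in[0,1]$ be any random variable with $\varphi(y,\rho;q,d)=0$ almost surely. Then the function $t\mapsto\EE\min(t,d)$ on $[0,1]$ has derivative $\rho$ at $y$.
\end{itemize}
\end{lemma}
\begin{proof}
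Put $\ell=\clip(y+\eta(\rho-q))$. Then $\varphi=0$ means that $d\le\ell$ if $q>\rho$, and that $d\ge\ell$ if $q<\rho$.

(i) Let $q>\rho$. If $D(q)=0$ there is nothing to prove. Otherwise $f'(D(q))\ge q>f'(y)$, so (A1) gives $D(q)\le y-\eta(q-\rho)$. The case $q<\rho$ is symmetric.

(ii) Suppose that $\delta=f'(y)-\rho>0$; the other sign is symmetric. Take $q\in(\rho,\rho+\delta/2)$ and put $e=\eta(q-\rho)\le1$. Part (i), applied to the true claim $(y,f'(y))$, gives
\[
D(q)\ge\clip\big(y+\eta(f'(y)-q)\big)\ge\clip(y+e).
\]
Hence $D(q)-\ell\ge\min(e,1-y)+\min(e,y)\ge e$, and $\varphi=1$. These values of $q$ have probability $\delta/2$.

(iii) We have $\EE\min(y,d)=\int_0^y\PP(d>t)\,dt$. For $t<1$, $D(q)>t$ holds exactly when $q<f'(t)$.

(iv) Let $y<t<1$. Almost surely $d\le y$ when $q>\rho$, and $d>t$ when $q<\rho-(t-y)/\eta$. Now let $0<t<y$. Almost surely $d\ge y$ when $q<\rho$, and $d\le t$ when $q>\rho+(y-t)/\eta$. In both cases $|\PP(d>t)-\rho|\le|t-y|/\eta$. Integrate in $t$.
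\end{proof}

A statement is \emph{honest} if each of its claims $(y,\rho)$ about an observed agent $j$ satisfies $\rho=v_j'(y)$. An honest private agent may still misrepresent himself. An agent is \emph{certain} of an event if he gives it conditional probability one. Given his information, the test prices shown to the others remain independent and uniform.

\begin{lemma}[Answers and Statements]\label{lemreply}
Fix the information of agent $i$, with his test prices in $(0,1)$, and fix the strategies of the others. In each comparison below, the rest of his message is arbitrary and held fixed.
\begin{itemize}
\item[(i)] If $i\in O$, the truthful $d_i$ is optimal. It is uniquely optimal if he gives positive probability to $b_1>0$.
\item[(ii)] If $j\in O_i\setminus\{i\}$ and he is certain that $d_j$ is truthful, then the truthful $d_{ij}$ is uniquely optimal.
\item[(iii)] If he is certain that all answers of the others are truthful, then every dishonest statement is strictly worse than some honest one.
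\end{itemize}
Moreover, every honest statement equals $a_i(u)$ for some $u$ that agrees with $v$ on $O$.
\end{lemma}
\begin{proof}
(i) The answer $d_i$ enters $U_i$ only through his own trade and test, and does not affect their probabilities. In the test, $D_i(q_i)$ is the unique maximiser of $v_i(d)-q_id$. In the trade he maximises the same concave function over $[x_i,1]$ or over $[0,x_i]$. The truthful answer yields the maximiser in either case.

(ii) The answer $d_{ij}$ enters $U_i$ only through the term $((q_{ij}-q_j)(d_{ij}-D_j(q_j)))_+$ of $\Phi_i$. This vanishes for the truthful answer, since $D_j$ is nonincreasing. For any other answer, continuity of $D_j$ makes it positive for all $q_j$ in an interval on one side of $q_{ij}$.

(iii) Write the statement as $a_i=a_i(\tilde u)$. Let $\Delta$ be the sum of $|\rho-v_j'(y)|$ over its claims about observed agents. Obtain $u$ from $\tilde u$ by substituting $v_j$ for $\tilde u_j$ for all $j\in O$. The statement $a_i(u)$ is honest, and $i$ can compute it. Lemma~\ref{lemstab}, applied to each entry, gives
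\[
|a_i-a_i(u)|\le\gamma\Delta.
\]
The case $\Delta=0$ proves the last assertion of the lemma. If $\Delta>0$, switching to $a_i(u)$ lowers $\EE_i\Phi_i$ by at least $\Delta/2$, by Lemma~\ref{lemaudit}(i) and (ii). By \eqref{EQU} the gain is at least $((M-1)/2-L\gamma)\Delta>0$.
\end{proof}

\begin{lemma}[Private Agents]\label{lempriv}
\leavevmode
\begin{itemize}
\item[(i)] If all answers are truthful and all statements are honest, then $a\in\mA$, $\Phi_i=0$ for all $i$, and $\xi_j=x_j$ for all $j\in O$.
\item[(ii)] Let $k\in P$ be certain that the others answer truthfully and state honestly. Among his messages with truthful answers, an honest statement and a given bet, the best are exactly those with $y^k=z^k=\xs(v^{[k]})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lemreply}, each statement comes from a profile that agrees with $v$ on $O$. A private valuation affects only its owner's statement. So $a=a(u)$ for a single such profile $u$. Then $p_j=v_j'(x_j)$ for $j\in O$, and monotonicity of $D_j$ gives $\xi_j=x_j$. The same monotonicity and Lemma~\ref{lemaudit}(i) give $\Phi_i=0$.

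(ii) By (i), the side tax of $k$ is the same for all these messages. In the default and in all trades he gets $x_k=y^k_k$ and pays $\tau_k(y^k)$. These branches have total probability $\pi-\lambda\ge1/2$, where
\[
\lambda=\kappa\|z^k-y^k\|_\infty,\qquad
\pi=1-\kappa|O|b_1^2-\kappa\sum_{k'\in P\setminus\{k\}}\|z^{k'}-y^{k'}\|_\infty.
\]
Since $1\in P$, the quantity $\pi$ depends only on messages of private agents, none of whom sees any $q_j$ with $j\in O$. So, given the information of $k$, it is independent of these prices. By Lemma~\ref{lemaudit}(iii),
\[
\EE_k\widehat W_k(y)=W_k(y):=\sum_{j\ne k}v^{[k]}_j(y_j).
\]
Apart from the side tax, the expected utility of $k$ is therefore
\[
(\EE_k\pi-\lambda)\,V(y^k)+\lambda\,V(z^k),\qquad\text{where } V(y)=v_k(y_k)+W_k(y)-W_k(o^k).
\]
In every honest statement $o^k$ is the maximiser of $W_k$ on $X_k$, so $V$ does not depend on which one he makes. The unique maximiser of $V$ on $X$ is $\xs(v^{[k]})$, and the statement $a_k(v)$ has this point as its $y^k$. Since $\lambda>0$ whenever $z^k\ne y^k$, the claim follows.
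\end{proof}

\begin{lemma}[Existence]\label{lemexis}
The truthful profile is an equilibrium.
\end{lemma}
\begin{proof}
Let the others follow it. By Lemma~\ref{lemreply}, agent $i$ loses nothing by answering truthfully and stating honestly. If $i\in O$, his only honest statement is $a_i(v)$. If $i\in P$, Lemma~\ref{lempriv}(ii) shows that $a_i(v)$ with $z^i=\xs(v^{[i]})$ is optimal for each bet. With these choices $T_i=0$, so the zero bet is optimal by \eqref{EQbet}.
\end{proof}

\begin{lemma}[No Bets]\label{lembets}
In every equilibrium, $b_i=T_i=0$ almost surely for all $i$. Consequently, almost surely, $a\in\mA$, all $\Phi_i$ and side taxes vanish, $\xi_j=x_j$ for $j\in O$, $z^k=y^k$ for $k\in P$, and the realised allocation is $x$.
\end{lemma}
\begin{proof}
If $b_i=0$ and $\EE_iT_i>0$, then a small bet is profitable by \eqref{EQbet}. Since $T_i\ge0$, it follows that
\begin{equation}\label{EQzero}
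T_i=0\quad\text{almost surely on }\{b_i=0\}.
\end{equation}
In particular $b_{i+1}=0$ there. Going round the cycle, all the events $\{b_i>0\}$ coincide, up to null sets, with one event $A$. Each agent knows his own bet. So on $A$ he is certain of anything that holds almost surely on $A$.

We apply this observation repeatedly. Almost surely on $A$:
\begin{itemize}
\item every $d_j$ is truthful, by Lemma~\ref{lemreply}(i);
\item hence every answer is truthful, by Lemma~\ref{lemreply}(ii);
\item hence every statement is honest, by Lemma~\ref{lemreply}(iii);
\item hence $z^k=y^k$ for all $k\in P$, by Lemma~\ref{lempriv}(ii).
\end{itemize}
Lemma~\ref{lempriv}(i) now gives $T_i=b_{i+1}$ on $A$. The equilibrium bet is at least as good as zero, so \eqref{EQbet} yields $2b_i^2\le b_i\,\EE_ib_{i+1}$ on $A$. Off $A$ both sides vanish. Therefore
\[
2\sum_i\EE\, b_i^2\le\sum_i\EE\, b_ib_{i+1}\le\sum_i\EE\, b_i^2,
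\]
and all bets are zero. By \eqref{EQzero}, all $T_i$ are zero. Since $N\ge2$, the trade term or override term of each agent occurs in $T_i$ for some other agent $i$. This gives the remaining assertions.
\end{proof}

Once the bets vanish, answers need not be truthful and statements need not be honest. The next lemma shows that enough of their content is nevertheless correct. For $k\in P$, put $\overline W_k(y)=\EE_k\widehat W_k(y)$. This is a separable concave function that does not depend on $y_k$.

\begin{lemma}[Stationarity]\label{lemstat}
In every equilibrium the following hold almost surely.
\begin{itemize}
\item[(i)] For $j\in O$, $x_j=D_j(p_j)$.
\item[(ii)] For $k\in P$, the point $y^k$ maximises $v_k(y_k)+\overline W_k(y)$ on $X$.
\item[(iii)] For $k\in P$, each entry $(y,\rho)$ of $a_k$ satisfies $\partial_j\overline W_k(y)=\rho_j$ for all $j\ne k$.
\end{itemize}
\end{lemma}
\begin{proof}
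(i) When $b_1=0$, the utility $U_j$ is the sum of a term that does not involve $(q_j,d_j)$ and the gain from trade
\[
\Theta=\kappa|q_j-p_j|\,\big(v_j(\xi_j)-v_j(x_j)-q_j(\xi_j-x_j)\big).
\]
In equilibrium $\Theta=0$. The statement of $j$, and hence $(x,p)$, might depend on $q_j$, so we use the following deviation. Agent $j$ draws a fresh uniform variable $\tilde q$. He sends the message he would have sent had $q_j$ been $\tilde q$, except that he answers $d_j=D_j(q_j)$.

Nobody else sees $q_j$. So the valuations, the other test prices and all message components except $d_j$ keep their equilibrium joint law, and they are now independent of $q_j$. The deviation therefore changes his expected utility by $\EE\Theta$, which cannot be positive.

With a truthful answer $\Theta\ge0$, and $\Theta>0$ whenever $(q_j-p_j)(D_j(q_j)-x_j)>0$. If $x_j<D_j(p_j)$, this happens for all $q_j$ in the nonempty interval $(p_j,v_j'(x_j))$. If $x_j>D_j(p_j)$, it happens on the nonempty interval $(v_j'(x_j),p_j)$. By independence, both cases have probability zero.

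(ii) The alternative $z^k$ does not enter the side tax of $k$. Since $a\in\mA$, we have $x_k=y^k_k$. So changing $z^k$ from $y^k$ to $z\in X$ changes his conditional expected utility by
\[
\kappa\|z-y^k\|_\infty\big(v_k(z_k)+\overline W_k(z)-v_k(y^k_k)-\overline W_k(y^k)\big).
\]
This is nonpositive for every $z$.

(iii) For $j\notin K_k$ we have $\rho_j=w'(y_j)$, because $a_k\in\mA_k$. For $j\in O_k$, agent $k$ is certain that $\Phi_k=0$, and Lemma~\ref{lemaudit}(iv) applies to his conditional distribution of $(q_j,d_j)$.
\end{proof}

\begin{lemma}[Individual Rationality]\label{lemir}
In every equilibrium, $0\le\EE_it_i\le\EE_iv_i(x_i)$ almost surely for all $i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lembets}, observed agents pay nothing, and $k\in P$ has
\[
\EE_kt_k=\overline W_k(o^k)-\overline W_k(y^k).
\]
Comparing $y^k$ with $o^k$ in Lemma~\ref{lemstat}(ii) gives the upper bound.

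For the lower bound, let $(o^k,\rho)$ be his entry for $X_k$. Since $a_k\in\mA_k$, condition \eqref{EQfoc} gives $\rho\cdot(z-o^k)\le0$ for all $z\in X_k$. By Lemma~\ref{lemstat}(iii) and concavity, $o^k$ maximises $\overline W_k$ on $X_k$. That set contains the point obtained from $y^k$ by setting coordinate $k$ to zero. Hence $\overline W_k(o^k)\ge\overline W_k(y^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Lemmas~\ref{lemPF}, \ref{lemexis} and \ref{lemir} give feasibility, regularity, (a) and (c).

For (b), fix a realisation at which Lemmas~\ref{lembets} and \ref{lemstat} hold. Then $a=a(u)$ for some profile $u$, the allocation is $x=\xs(u)$, and $p=\nabla u(x)$. Let $\hat u$ agree with $v$ on $P$ and with $u$ on $O$.

Take $k\in P$. By Lemma~\ref{lemstat}(iii), the gradient of $v_k+\overline W_k$ at $y^k$ is $\nabla\hat u^{[k]}(y^k)$. So Lemma~\ref{lemstat}(ii) and \eqref{EQfoc} give $y^k=\xs(\hat u^{[k]})$. By Lemma~\ref{lemdec},
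\[
x_k=y^k_k=\xs_k(\hat u).
\]
Thus $x$ and $\xs(\hat u)$ agree on $P$. Among feasible allocations with these private rates, both maximise $\sum_{j\in O}u_j$. By strict concavity, $x=\xs(\hat u)$.

Now take any $z\in X$. Using concavity for private agents and Lemma~\ref{lemstat}(i) for observed agents,
\begin{align*}
\sum_{i\in\mN}\big(v_i(z_i)-v_i(x_i)\big)
&\le\sum_{k\in P}v_k'(x_k)(z_k-x_k)+\sum_{j\in O}p_j(z_j-x_j)\\
&=\nabla\hat u(x)\cdot(z-x)\le0.
\end{align*}
Hence $x=\xs(v)$.

Finally, let $K_1=\mN$. Since (A4) allows agents to know more than the designer assumes, we may take $K_j=\{j\}$ for $j\ne1$. Then $P=\{1\}$. The sets $Y_F$ were used only to prove \eqref{EQcover}, which now holds with $\mY_1=\{X,X_1\}$ and all other lists empty. Agent $1$ sends a statement of $4N$ numbers, $N-1$ answers, a bet and an alternative allocation, or $6N$ numbers in all. Every other agent sends $(d_j,b_j)$.
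\end{proof}

\section{A Mechanism with Strong Budget Balance}\label{secsbb}

We now remove the seller and return his revenue to the agents.

\subsection{Information assumptions}
We keep those of Section~\ref{secmech} and require $N\ge3$.

\subsection{Mechanism}
For each $k\in P$ choose an agent $h\ne k$, taking $h\in O_k$ if $O_k\neq\emptyset$. Choose a third agent $h'\notin\{k,h\}$. Let $\tau_k'$ be the charge $\tau_k(y^k)$ recomputed with $d_{kh}$ in place of $d_h$. If $O_k=\emptyset$, let $\tau_k'=\tau_k(y^k)$. In every branch, $h$ receives $\tau_k'$ and $h'$ receives $\tau_k(y^k)-\tau_k'$. Everything else is as in Section~\ref{secmech}.

\subsection{Results}

\begin{theorem}[Strong Budget Balance]\label{thsbb}
Assume (A1)--(A4), \eqref{K} and $N\ge3$. The modified mechanism has the same allocation rule and the same equilibria as that of Theorem~\ref{thmain}. In every equilibrium, $\sum_it_i=0$ almost surely. In the truthful equilibrium, every agent has nonnegative conditional expected utility.
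\end{theorem}
\begin{proof}
The amount $\tau_k'$ does not depend on the message of $h$. The amount $\tau_k(y^k)-\tau_k'$ depends only on the messages of $k$ and $h$. So nobody can influence what he receives, and best replies are unchanged. By Lemma~\ref{lembets}, the equilibrium taxes of Section~\ref{secmech} add up to $\sum_{k\in P}\tau_k(y^k)$, which is exactly the total returned.

In the truthful equilibrium, condition on $v$ and on the information of the recipient. He sees none of the test prices that enter the amount he receives. By Lemma~\ref{lemaudit}(iii), $\tau_k'$ has mean $W_k(o^k)-W_k(y^k)\ge0$, and $\tau_k(y^k)-\tau_k'$ has mean zero. Lemma~\ref{lemir} completes the proof.
\end{proof}

\section{Necessity of the Knowledge Condition}\label{secnec}

\subsection{Information assumptions}
Here agent $i$ knows $(v_j)_{j\in K_i}$ and has no other signal about $v$. Incentives play no role. All agents may see the whole seed, which also supplies any coins they use.

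We consider interaction as well. An \emph{$(R,B)$-protocol} fixes speakers $i_1,\ldots,i_R$, with repetitions allowed. They broadcast in turn at most $B\ge1$ bits in total. Each message may depend on the speaker's knowledge, the seed and the earlier messages. The designer then chooses a point of $X$ from the seed and the transcript. The \emph{loss} of the protocol is the supremum, over $v\in\mV_\eta^N$, of the expected shortfall from the optimal welfare.

\subsection{Results}

\begin{theorem}[Impossibility]\label{thnec}
Suppose that \eqref{K} fails. For all sufficiently small $\eta$ there is a prior on $\mV_\eta^N$, with independent valuations, under which every regular finite-dimensional mechanism allocates $\xs(v)$ with probability zero, whatever strategies are used.
\end{theorem}

The distinction drawn by \eqref{K} persists for approximate efficiency and bounded interaction.

\begin{theorem}[Bounded Interaction]\label{thbits}
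Fix the network and the sets $K_i$.
\begin{itemize}
\item[(a)] If \eqref{K} holds, then for every $\eta$ there are $c,c'>0$ such that, for all $B$, some $(N,B)$-protocol has loss at most $c'2^{-cB}$.
\item[(b)] If \eqref{K} fails, then for all sufficiently small $\eta$ and every $R$ there is $c>0$ such that, for all $B$, every $(R,B)$-protocol has loss at least $cB^{-2R}$.
\end{itemize}
\end{theorem}

Both lower bounds use a family of profiles in which each member of a block influences the rate of every other member.

\begin{lemma}[Local Model]\label{lemlocal}
Let $C$ be a block with $|C|\ge2$. There are $\eta,\delta>0$, a point $\bar x$, a profile $\bar v$, and a matrix $Q$ with $Q_{ij}\ne0$ for all $i,j\in C$, such that the following hold.
\begin{itemize}
\item[(i)] $\bar x+Qe\in X$ whenever $\|e\|_\infty\le\delta$.
\item[(ii)] Let $f_1,\ldots,f_N\in C^1[0,1]$ satisfy $|f_j|,|f_j'|\le\delta$, and define $v$ by $v_j(0)=0$ and $v_j'=\bar v_j'+f_j$. Then $v\in\mV_\eta^N$, and $\xs(v)$ is the unique solution in $[0,1]^N$ of
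\begin{equation}\label{EQfix}
x=\bar x+Qf(x),\qquad f(x)=(f_j(x_j))_{j\in\mN}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $C$ be a block of the efficient face $F$, and take $\bar x$ in the relative interior of $F$. The normal cone of $X$ along that relative interior spans $H_F^\perp$. It is generated by the rows $\alpha^l$ of the saturated links and the vectors $-\mathbf e_j$ with $\bar x_j=0$. Every agent uses a saturated link, so some strictly positive combination $\bar p$ of these generators lies in $(0,1)^N$. Such a $\bar p$ is in the relative interior of the cone.

For $h\in(0,\infty)^N$, let $Q(h)e$ be the maximiser of $e\cdot t-\frac12\sum_jh_jt_j^2$ over $t\in H_F$. The entries of the matrix $Q(h)$ are rational functions of $h$. Given $i,j\in C$, take a circuit $Z$ containing both. The vectors of $H_F$ supported in $Z$ are the multiples of a unit vector $t^Z$ whose support is $Z$. Set $h=1$ on $Z$ and let $h\to\infty$ off $Z$. Then $Q(h)e\to(e\cdot t^Z)t^Z$, so $Q_{ij}(h)\to t^Z_it^Z_j\ne0$. None of these finitely many rational functions vanishes identically, so some $h$ makes all of them nonzero.

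Scale this $h$ down until $\bar v_j'(y)=\bar p_j-h_j(y-\bar x_j)$ lies in $(0,1)$ on $[0,1]$ for every $j$. Put $Q=Q(h)$ and take $\eta<\min_jh_j$. For small $\delta$, the profiles in (ii) lie in $\mV_\eta^N$.

The definition of $Q$ gives $e-\diag(h)Qe\in H_F^\perp$. So for small $\delta$ and $\|e\|_\infty\le\delta$, the point $\bar x+Qe$ is in the relative interior of $F$, and $\bar p+e-\diag(h)Qe$ is in the normal cone. This proves (i), and Brouwer's theorem then gives a solution of \eqref{EQfix}. At any solution $x$, with $e=f(x)$, we have $\nabla v(x)=\bar p+e-\diag(h)Qe$. By \eqref{EQfoc}, $x=\xs(v)$.
\end{proof}

For the rest of the section, when \eqref{K} fails, $C$ is a block contained in no $K_i$. It has at least two members, since $i\in K_i$. The class $\mV_\eta$ grows as $\eta$ decreases, so it suffices to work with the profiles of Lemma~\ref{lemlocal}.

\begin{proof}[Proof of Theorem \ref{thnec}]
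Relabel the agents so that $C=\{1,\ldots,n\}$. In Lemma~\ref{lemlocal} take
\[
f_1(y)=\sum_{r\ge0}\zeta_ry^r,\qquad f_j\equiv\theta_j\quad(2\le j\le n),\qquad f_j\equiv0\quad(j>n).
\]
The coefficients are independent, with $\zeta_r$ uniform on $[-\delta/(3\,r!),\delta/(3\,r!)]$ and $\theta_j$ uniform on $[-\delta,\delta]$. By \eqref{EQfix},
\begin{equation}\label{EQone}
\xs_1-\bar x_1-Q_{11}f_1(\xs_1)=\sum_{j=2}^nQ_{1j}\theta_j.
\end{equation}

Suppose that a regular mechanism of total message dimension $J$ succeeds with probability $\beta>0$ under some strategies. Put $m=J+1$ and $G=m^{n-1}$. Draw $m$ independent copies of each $\theta_j$. Their combinations give a grid of $G$ profiles, which share the seed and the coefficients $\zeta_r$. Jensen's inequality, applied once for each $j=2,\ldots,n$, shows that the mechanism succeeds on the whole grid with probability at least $\beta^G>0$.

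Fix the seed, the copies of the $\theta_j$, and the coefficients $\zeta_r$ with $r\ge G$. Since every $Q_{1j}$ is nonzero, the $G$ right-hand sides of \eqref{EQone} are almost surely distinct. We show that in this case the vectors $(\zeta_0,\ldots,\zeta_{G-1})$ giving success on the whole grid form a null set. By Fubini's theorem this is a contradiction.

If $1\notin K_i$, the message of $i$ at each grid point is already fixed. If $1\in K_i$, then $K_i$ misses some $j\in\{2,\ldots,n\}$, and the message of $i$ is constant along that axis of the grid. So all messages on the grid are determined by a vector $\mu$ of at most $Jm^{n-2}<G$ real numbers. By regularity, the $G$ rates allocated to agent $1$ form a function of $\mu$ that is Lipschitz on each of countably many sets covering its domain.

In case of success these $G$ rates are distinct, by \eqref{EQone}. The same equation gives the value of $f_1$ at each of them. Subtracting the fixed tail of the series and applying Lagrange interpolation recovers $(\zeta_0,\ldots,\zeta_{G-1})$ as a smooth function of the distinct rates. So the successful coefficient vectors lie in countably many Lipschitz images of subsets of a Euclidean space of dimension less than $G$. Such images are null in $\RR^G$.
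\end{proof}

For Theorem~\ref{thbits} we use a result of Viola and Wigderson \cite{VW} on \emph{tree pointer jumping}. Take a complete $m$-ary tree of depth $R$. For $t\le R$, layer $t$ of the input gives each node of depth $t-1$ a label in $\{0,\ldots,m-1\}$, which points to one of its children. Layer $R+1$ labels each leaf with a bit. There are $R+1$ parties, and party $t$ sees every layer except layer $t$. They broadcast once each, in order, and the last must announce the bit reached by following the pointers from the root. Their theorem states that, for fixed $R$, any randomised protocol with error at most $1/3$ on every input uses $\Omega(m)$ bits. Shared coins may be allowed, since by Newman's argument \cite{Newman} they save only $O(\log m)$ bits.

\begin{proof}[Proof of Theorem \ref{thbits}]
(a) Let $J$ be the number of coordinates of $a(v)$. The agents send each coordinate rounded to $\lfloor B/J\rfloor$ bits, and the designer applies $g$. The result is feasible, and both $g$ and the welfare are Lipschitz.

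(b) For $t\le R$ choose $j_t\in C\setminus K_{i_t}$, and choose any $j_{R+1}\in C$. We hide layer $t$ in the valuation of $j_t$. Let $Q_-$ and $Q_+$ be the least and greatest values of $|Q_{ij}|$ for $i,j\in C$. For a large constant $\Lambda\ge16Q_+/Q_-$, put
\[
\epsilon_t=(\Lambda m)^{-t}\quad(0\le t\le R),\qquad\epsilon_{R+1}=\epsilon_R/\Lambda.
\]
For any labels $\pi_s$ from the respective layers,
\begin{equation}\label{EQtail}
\epsilon_t\pi_t\le\epsilon_{t-1}/\Lambda,\qquad\sum_{s\ge t}\epsilon_s\pi_s\le2\epsilon_{t-1}/\Lambda.
\end{equation}
To a sequence of labels associate the point
\[
z(\pi_1,\ldots,\pi_t)=\bar x+\sum_{s\le t}\epsilon_s\pi_s\,Q\mathbf e_{j_s}.
\]
If two sequences of length $t$ first differ in position $s$, then by \eqref{EQtail} their points differ, in every coordinate of $C$, by at least
\begin{equation}\label{EQsep}
Q_-\epsilon_s-2Q_+\epsilon_s/\Lambda\ge Q_-\epsilon_t/2.
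\end{equation}

Identify a node $\sigma$ with the sequence of labels leading to it, and let $\ell(\sigma)$ be the label that the input gives it. Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and has support inside $(-\frac14,\frac14)$. Define
\[
f^t(y)=\sum_{\sigma\text{ of depth }t-1}\epsilon_t\,\ell(\sigma)\,\chi\!\left(\frac{y-z_{j_t}(\sigma)}{Q_-\epsilon_{t-1}}\right),
\qquad f_j=\sum_{t:\,j_t=j}f^t.
\]
By \eqref{EQsep}, the terms of $f^t$ have disjoint supports. So $|f^t|\le1/\Lambda$ and $|(f^t)'|\le\|\chi'\|_\infty/(Q_-\Lambda)$. We can therefore fix $\Lambda$, independently of $m$ and of the speakers, so that Lemma~\ref{lemlocal} applies. It gives a profile $v$.

Let $\pi_1,\ldots,\pi_{R+1}$ be the labels met by following the pointers, and put $x=z(\pi_1,\ldots,\pi_{R+1})$. By \eqref{EQtail},
\[
|x_{j_t}-z_{j_t}(\pi_1,\ldots,\pi_{t-1})|\le Q_-\epsilon_{t-1}/8.
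\]
Hence $f^t(x_{j_t})=\epsilon_t\pi_t$ for every $t$. So $x$ solves \eqref{EQfix}, and $x=\xs(v)$.

Layer $t$ affects only $v_{j_t}$, which speaker $i_t$ does not know. Party $t$ can therefore send the $t$-th message of the given protocol. The last party computes the designer's allocation. If it is at distance less than $Q_-\epsilon_{R+1}/4$ from $\xs(v)$, then by \eqref{EQsep} he recovers the whole label sequence, and he announces $\pi_{R+1}$. This uses at most $B+1$ bits.

Choose $m=O(B)$ so large that $B+1$ bits cannot achieve error $1/3$. For some input, the allocation is then at distance at least $Q_-\epsilon_{R+1}/4$ from $\xs(v)$ with probability greater than $1/3$. By (A1) and \eqref{EQfoc}, a feasible allocation at distance $r$ from $\xs(v)$ loses at least $\eta r^2/2$ of welfare. Since $\epsilon_{R+1}=\Lambda^{-R-1}m^{-R}$, the bound follows.
\end{proof}

\section{Discussion}\label{secgen}

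\subsection*{Relevant Literature}
The model and the question come from \cite{SA}. Nash implementation with small messages goes back to work such as \cite{RR}. For networks it includes the scalar mechanisms of \cite{YH,JT} and the full implementation results of \cite{SAgen,HA}. One response to the informational objection is to let the agents learn the equilibrium, as the contractive mechanisms of \cite{HM,SAlearn} do. Theorem~\ref{thbits} shows that when \eqref{K} fails, a bounded number of turns of short messages cannot take the place of such a process. Another response is to study proportional allocation as a Bayesian game. This gives asymptotic efficiency \cite{TX} or a constant fraction of the optimal welfare \cite{ST,CV}. We know of no earlier characterisation of the knowledge needed for exact efficiency with finite-dimensional messages.

The closest result in form is due to Makihara \cite{Makihara}. For a single good with externalities, he shows that a robustly efficient mechanism exists exactly when at least two agents are connected to everybody in the observation network. The obstruction there concerns incentives. Ours concerns message size, depends on the capacity polytope, and is removed by one informed agent whose own valuation nobody can check. Knowledge graphs also appear in \cite{CLL}, where agents know value distributions and the objective is revenue.

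Several ingredients of our mechanism are borrowed. The charge $\tau_k$ is a sampled version of the Clarke--Groves payment \cite{Clarke,Groves}. Using one set of messages for the allocation and another for such payments is an idea of Mezzetti \cite{Mezzetti}. Elicitation at a random price follows \cite{BDM}. The tests are dictator lotteries in the sense of Abreu and Matsushima \cite{AM}. Activating them only after a challenge comes from \cite{CKSX,BCS}, and \cite{BCS} also uses bets on challenges. Those two papers treat finitely many states under complete information and ask agents to report the state. Here the state is infinite-dimensional, so it cannot be reported, and possibly nobody knows it.

That verifying an efficient allocation amounts to finding prices is the theme of \cite{NS}. Dobzinski, Nisan and Oren \cite{DNO} show, for indivisible goods and privately known valuations, that finding one with little communication requires interaction. Our lower bounds concern divisible rates and hold when agents know almost everything about each other. The grid in the proof of Theorem~\ref{thnec} is a continuous analogue of the counting argument for simultaneous messages in \cite{BGKL}. The hardness behind Theorem~\ref{thbits}(b) is that of \cite{VW}; what we add is its embedding in an arbitrary block.

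\subsection*{Scope of the mechanism}
No integer game is used. Message sets are compact, and $\varphi$ is bounded and is continuous in the claim except when $\rho$ equals a uniform price that the claimant does not see. Conditional expected utility is therefore continuous in an agent's own message, and a best reply always exists.

The construction does rely on secret test prices, on lotteries off equilibrium, and on fines whose size depends on $\eta$ and on the network. Equilibrium rates are deterministic given $v$, but the payments of private agents are random. Individual rationality and weak budget balance accordingly hold in expectation, and no budget property is claimed off equilibrium. When nobody is fully informed, the length of the statements grows with the number of efficient faces, which can be exponential in the size of the network. We have not determined whether polynomial length always suffices under \eqref{K}, or whether the known curvature bounds can be dropped.

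\end{document}
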